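# A Short Proof of Near-optimality for Worst-case Adaptive Pool-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Cuong, Lee and Ye (2014): for a pointwise monotone submodular utility with minimal dependency, the greedy policy obtains a $(1-1/e)$ fraction of the best worst-case utility achievable with the same number of queries. The earlier proofs we know construct an adversary recursively while simulating the optimal policy. We give a proof with no such simulation. At each greedy step, we complete the observations to one labeling, using a device of Guillory and Bilmes (2010), and a single chain of inequalities for that labeling gives the required progress. The proof uses no auxiliary lemma or cited result. It also gives the same factor against a stronger competitor, which sees all the labels in advance.

## 1 INTRODUCTION

We consider a learner that may query $k$ examples from a finite pool, one at a time, and is judged by the utility it collects under the least favorable labeling. A natural greedy criterion queries the example whose worst label yields the most utility. Cuong et al. (2014, Theorem 3) proved that this criterion is within a factor $(1-1/e)$ of optimal when the utility is *pointwise monotone submodular* and has *minimal dependency*. Their guarantees for the least confidence and worst-case generalized Gibbs error criteria both rest on this theorem.

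In this paper, we simplify its proof. The original argument interrupts the greedy policy, starts the optimal policy, and answers its queries with an adversary whose every answer depends on the previous ones. Tang (2022) uses the same construction for the larger class of worst-case submodular utilities, and it appears in related problems with costs (Sabato, 2018; Yuan and Tang, 2022). The proofs of Cuong et al. and Tang are the simplest proofs of the theorem that we know.

Our proof fixes all the adversary's answers at once, without looking at the optimal policy. This idea is due to Guillory and Bilmes (2010), who use it for interactive submodular set cover. They in turn follow the teaching dimension analyses of query learning (Hegedüs, 1995; Hanneke, 2006). Our contribution is to show that the idea replaces the whole adaptive part of the proof for the budgeted problem, under pointwise assumptions alone. What is left is the classical calculation of Nemhauser et al. (1978), which we include. Table 1 compares the arguments, and the complete proof is in Appendix A.

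Table 1: Analyses of the Worst-case Greedy Criterion

| Source | Problem | Adversary's labels | Diminishing returns applied to |
|---|---|---|---|
| Guillory and Bilmes (2010) | Covering | Fixed at once | A surrogate objective on all sets of example–label pairs |
| Cuong et al. (2014) | Budget of $k$ | Recursive, along the optimal policy | Minimum gains under different histories |
| Tang (2022) | Budget of $k$ | Recursive, along the optimal policy | Minimum gains under different histories |
| This paper | Budget of $k$ | Fixed at once | The utility under one labeling |

## 2 PRELIMINARIES

The pool $\mathcal X$ and the label set $\mathcal Y$ are finite and nonempty. A *labeling* is any function $h\in\mathcal Y^{\mathcal X}$. A *partial labeling* $\mathcal D$ assigns labels to a subset $\mathrm{dom}(\mathcal D)$ of the pool. We regard both as sets of pairs $(x,y)$, so $\mathcal D\subseteq h$ means that $h$ extends $\mathcal D$.

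A *policy* chooses an unqueried example as a function of the partial labeling observed so far. For $1\le k\le|\mathcal X|$, let $\Pi_k$ be the set of policies that make $k$ queries. We write $x_h^\pi$ for the set of examples that $\pi$ queries when the answers come from $h$.

A *utility* is a function $f:2^{\mathcal X}\times\mathcal Y^{\mathcal X}\to\mathbb R_{\ge0}$, and we put $f_h(S)\stackrel{\text{def}}{=}f(S,h)$. The worst-case utility of a policy is

$$f_{\text{worst}}(\pi)\stackrel{\text{def}}{=}\min_{h\in\mathcal Y^{\mathcal X}} f_h(x_h^\pi).$$

The utility has *minimal dependency* if $f_h(S)$ is determined by $S$ and the labels that $h$ gives to $S$. In that case, we write $f(\mathcal D)$ for the common value of $f_h(\mathrm{dom}(\mathcal D))$ over all $h\supseteq\mathcal D$.

## 3 SUBMODULARITY

A set function $g$ on $\mathcal X$ is *monotone* if $g(A)\le g(B)$ whenever $A\subseteq B$. It is *submodular* if

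$$g(B\cup\{x\})-g(B)\le g(A\cup\{x\})-g(A)$$

whenever $A\subseteq B$ and $x\notin B$. A utility $f$ is *pointwise monotone submodular* if every $f_h$ has both properties.

### 3.1 NEAR-OPTIMALITY AGAINST ADAPTIVE POLICIES

Having observed $\mathcal D$, a *greedy policy* queries an example

$$x^*\in\arg\max_{x\notin\mathrm{dom}(\mathcal D)}\ \min_{y\in\mathcal Y} f(\mathcal D\cup\{(x,y)\}), \tag{1}$$

with ties broken arbitrarily. Cuong et al. (2014) subtract the constant $f(\mathcal D)$ from the objective, which gives the same criterion. Their theorem is as follows.

**Theorem 1** (Cuong et al. 2014)**.** *Suppose that $f$ is pointwise monotone submodular, has minimal dependency, and satisfies $f_h(\emptyset)=0$ for every $h$. If $\pi\in\Pi_k$ is greedy and $\pi^*\in\Pi_k$ maximizes $f_{\text{worst}}$, then*

$$f_{\text{worst}}(\pi)\ \ge\ \bigl(1-(1-1/k)^k\bigr)\,f_{\text{worst}}(\pi^*).$$

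*In particular, $f_{\text{worst}}(\pi)>(1-1/e)\,f_{\text{worst}}(\pi^*)$ whenever $f_{\text{worst}}(\pi^*)>0$.*

The original statement leaves the last condition implicit. It is necessary for strictness, since both sides vanish when the optimum is zero.

The idea of our proof is that if a greedy step gains $u$, then every unqueried example has some label that gains at most $u$. Give every example such a label. Under the resulting labeling, no $k$ examples add more than $ku$ to the current utility, however they are chosen. Appendix A gives the proof in full.

Because this bound holds for all sets of $k$ examples, we never need to follow the optimal policy. Three parts of the original argument therefore disappear:

- running $\pi^*$ conditionally on the greedy policy's observations;
- defining an adversarial path recursively, with a separate case for repeated queries;
- comparing minimum gains along that path with minimum gains at the greedy step.

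When $|\mathcal Y|=1$, Theorem 1 is the theorem of Nemhauser et al. (1978), so every proof must cover that case. Ours adds only the choice of one labeling per step to the usual proof of it.

We note that this labeling is the oracle $T'$ in the progress lemma of Guillory and Bilmes (2010, Lemma 6 of the arXiv version). We do not need their surrogate objective or their general cover cost. We also do not need their assumption that objectives are monotone submodular on all subsets of $\mathcal X\times\mathcal Y$, including those that label an example twice. The utilities in Theorem 1 need not extend to such functions.[^1]

Tang (2022, Section 4.2) shows that the guarantee can fail if the worst case is taken only over labelings of positive prior probability. Cuong et al. (2014, footnote 3) exclude that setting. Our proof shows where this matters: the labels are chosen separately for each example, so every combination of them must be allowed. For restricted sets of labelings, Tang's theorem on worst-case submodular utilities covers cases that ours does not.

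[^1]: Take $\mathcal X=\{a,b\}$ and $\mathcal Y=\{0,1\}$. Give every nonempty partial labeling utility 1, except that $\{(a,1),(b,1)\}$ has utility 2. In a monotone submodular extension, each pair in the sequence $(a,1),(b,0),(a,0),(b,1)$ would add nothing to its predecessor, and hence nothing to all the earlier pairs together. The four pairs would have value 1, contradicting monotonicity.

### 3.2 NEAR-OPTIMALITY AGAINST CLAIRVOYANT SELECTION

A competitor that sees the entire labeling before selecting its examples has worst-case utility

$$C_k\stackrel{\text{def}}{=}\min_h\ \max_{|T|\le k} f_h(T)\ \ge\ f_{\text{worst}}(\pi^*).$$

This is the budgeted analogue of the general cover cost of Guillory and Bilmes (2010). Since our labeling does not depend on the competitor, the same proof applies.

**Theorem 2.** *Under the assumptions of Theorem 1, $f_{\text{worst}}(\pi)\ge\bigl(1-(1-1/k)^k\bigr)\,C_k$.*

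See the end of Appendix A for the proof. The benchmark $C_k$ can be strictly larger than $f_{\text{worst}}(\pi^*)$. Take three examples, two labels and $k=2$. Let singletons have utility $1$, differently labeled pairs utility $3/2$, and equally labeled pairs and the whole pool utility $2$. The gains from sets of size $0$, $1$ and $2$ lie in $\{1\}$, $\{1/2,1\}$ and $\{0,1/2\}$ respectively, so the assumptions hold. Every labeling has an equally labeled pair, so $C_2=2$. Every policy may receive two different labels, so its worst-case utility is $3/2$. Thus Theorem 2 holds with equality here.

## 4 CONSEQUENCES FOR GREEDY ACTIVE LEARNING CRITERIA

For completeness, we recover the two applications in Cuong et al. (2014, Theorems 5 and 8). Let $p_0$ be a prior on labelings, and let $V(\mathcal D)$ be the set of labelings that extend $\mathcal D$.

Both utilities below are functions of $\mathcal D$, so they have minimal dependency. For fixed $h$, both have the form $f_h(S)=w\bigl(\bigcup_{x\in S}E_x\bigr)$, where the $E_x$ are subsets of a finite set and $w$ is a nonnegative measure. Such a function vanishes on $\emptyset$. It is monotone submodular because the gain of $x$ is the weight of the uncovered part of $E_x$, which shrinks as $S$ grows.

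### 4.1 LEAST CONFIDENCE

The version space reduction is $f(\mathcal D)=1-p_0[V(\mathcal D)]$. Here $w=p_0$ and $E_x=\{h':h'(x)\ne h(x)\}$. If $p_0[V(\mathcal D)]>0$, let $p_{\mathcal D}[y;x]$ be the posterior probability that $x$ has label $y$. Then

$$\min_y f(\mathcal D\cup\{(x,y)\})=1-p_0[V(\mathcal D)]\,\max_y p_{\mathcal D}[y;x].$$

So Equation (1) minimizes $\max_y p_{\mathcal D}[y;x]$, which is the least confidence criterion. If $p_0[V(\mathcal D)]=0$, every choice satisfies Equation (1). Theorems 1 and 2 therefore apply.

### 4.2 WORST-CASE GENERALIZED GIBBS ERROR

For a nonnegative loss $L$, give each pair of labelings the weight $w(h',h'')=p_0[h']\,L(h',h'')\,p_0[h'']$. The total generalized version space reduction is the weight of the pairs outside $V(\mathcal D)\times V(\mathcal D)$. Here $E_x$ consists of the pairs in which at least one member disagrees with $h$ at $x$. The worst-case generalized Gibbs error criterion is by definition Equation (1) for this utility, so Theorems 1 and 2 apply again.

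## 5 CONCLUSION

We have shown that the worst-case guarantee of Cuong et al. (2014) needs only the non-adaptive greedy calculation, applied at each step to one labeling of the kind used by Guillory and Bilmes (2010). The adaptivity of the optimal policy plays no role in the argument. As a result, the guarantee also holds against selection with full knowledge of the labels.

## A APPENDIX: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Let $M=f_{\text{worst}}(\pi^*)$, and run $\pi$ under any true labeling. Consider a step at which $\pi$ has observed $\mathcal D$, with domain $S$, and queries $x^*$. Let the utility move from $v=f(\mathcal D)$ to $v'$. By monotonicity, $v'\ge v$.

By Equation (1), every $x\notin S$ satisfies

$$\min_y f(\mathcal D\cup\{(x,y)\})\ \le\ \min_y f(\mathcal D\cup\{(x^*,y)\})\ \le\ v'.$$

Extend $\mathcal D$ to a labeling $h$ by giving each $x\notin S$ a label that attains the minimum on the left. By minimal dependency, $f_h(S)=v$ and $f_h(S\cup\{x\})\le v'$ for all $x\notin S$. With $T=x_h^{\pi^*}$, we get

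$$M\ \le\ f_h(T)\ \le\ f_h(S\cup T)\ \le\ v+k\,(v'-v). \tag{2}$$

The first inequality is the definition of $f_{\text{worst}}$, and the second is monotonicity. For the third, add the at most $k$ elements of $T\setminus S$ to $S$ one at a time. By submodularity, each gains no more than it would when added to $S$ alone, which is at most $v'-v$.

Equation (2) rearranges to $M-v'\le(1-1/k)(M-v)$. The utility starts at $0$, so after $k$ steps it is at least $M-(1-1/k)^kM$. The true labeling was arbitrary, so this bounds $f_{\text{worst}}(\pi)$ from below. The strict form follows from $(1-1/k)^k<1/e$. □

*Proof of Theorem 2.* In the proof above, take $M=C_k$, and let $T$ maximize $f_h$ among sets of size at most $k$. The first inequality in Equation (2) then holds by the definition of $C_k$, and nothing else changes. □
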